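# The Complexity of the Reverse Total Weighted Distance Problem on Cycles and Cactus Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the reverse total weighted distance problem, the edges of a network are shortened, at linear cost and within a budget, to minimize the weighted sum of all distances. We solve the problem exactly on every cycle with $n$ vertices in $n^{O(\log^2 n)}$ time, up to a factor polynomial in the input length. The same algorithm is polynomial when the vertex weights are polynomially bounded integers. In the other direction, a polynomial algorithm for arbitrary weights, even on cycles with equal edge lengths, would imply FPT = W[1] and a $2^{O(\sqrt m)}$ algorithm for 3-SAT with $m$ clauses. The greedy method previously proposed for these cycles is not optimal. On cactus graphs, we show that the problem is NP-hard and give a fully polynomial time approximation scheme.

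*Keywords.* Reverse optimization; Complexity; Quasi-polynomial algorithm; Cycle; Cactus.

## 1. Introduction

A reverse optimization problem asks how a limited budget should be spent on changing a network so that the network performs as well as possible. We begin with the earlier work in which performance is measured by a sum of distances.

Berman et al. [2] considered the weighted distances to one fixed facility, which is now called the reverse 1-median problem. Burkard et al. [4, 5] proved it NP-hard in general and gave efficient algorithms for cycles and for graphs with one cycle. Bullinger et al. [3] recently studied a discrete model with many origins and destinations, in which a given number of edges are discounted by a common factor.

Nguyen and Hung [11] introduced the continuous all-pairs problem studied here. They proved NP-hardness on general graphs and solved the problem on trees in linear time. For cycles they proposed a greedy algorithm and left its complexity open. Their Theorem 4.5 states that it solves the case of equal edge lengths in $O(n^3)$ time. However, the greedy algorithm already fails on a cycle with four equal edges (Example 2.2). We know of no other work on the cycle case.

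This paper proves the following results. All running times omit a factor polynomial in the input length.

- On every cycle, with arbitrary lengths, bounds, costs and weights, the problem is solvable exactly in $n^{O(\log^2 n)}$ time. For integer weights with sum $W$, the time is also at most $(nW)^{O(1)}$ (Theorem 3.6).
- A polynomial algorithm for cycles with equal edge lengths and arbitrary weights would imply FPT = W[1], and would solve 3-SAT with $m$ clauses in $2^{O(\sqrt m)}$ time (Theorem 2.6).
- The NP-hardness theorem of [11] holds already on cactus graphs (Theorem 2.1). These graphs admit a fully polynomial time approximation scheme (Theorem 4.1).

Hence, if 3-SAT has no $2^{O(\sqrt m)}$ algorithm, the problem on cycles is neither polynomially solvable nor NP-hard. This assumption is far weaker than the Exponential Time Hypothesis, on which we do not rely (see [12] for a recently announced refutation of its counting version).

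Our algorithm uses the halving argument that Gusfield [10] developed for parametric shortest paths, and our reduction is inspired by the recursive lower bound of Carstensen [6]; see [9] for both. The main new tool is an exchange argument that represents the difference of two solutions as a plane curve winding around the origin.

Section 2 contains the hardness results. Section 3 treats cycles, and Section 4 treats cactus graphs.

## 2. Problem Statement and Complexity Results

Let $G=(V,E)$ be a connected graph with $n$ vertices and weights $w(v)\ge0$. Each edge has a length $\ell(e)>0$, a bound $0\le\bar x(e)\le\ell(e)$ and a cost $c(e)>0$. All data are rational. For a budget $B$, a reduction $x$ is feasible if $0\le x\le\bar x$ and $c\cdot x\le B$. Writing $\tilde d$ for the distance under the lengths $\ell-x$, we minimize
$$F(x)=\sum_{u\in V}\sum_{v\in V}w(v)\tilde d(u,v)=\sum_{\{u,v\}}\bigl(w(u)+w(v)\bigr)\tilde d(u,v).$$
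The function $F$ is concave, so its minimum is attained at a vertex of the feasible polytope. At such a vertex, at most one coordinate lies strictly between its bounds.

A *cactus* is a connected graph in which every edge lies on at most one cycle. We start with two elementary observations.

**Theorem 2.1.** *The problem is NP-hard on cactus graphs, even with unit costs.*

*Proof.* Take a Subset Sum instance with positive integers $a_1,\dots,a_m$ and target $T$. Form triangles $su_jv_j$ sharing the vertex $s$. Give $s$ weight 1 and all other vertices weight 0. The edge $su_j$ has length $3a_j$ and bound $2a_j$. The other two edges of the triangle have length $a_j$ and bound 0. Put $B=2T$.

Reducing $su_j$ by $x_j$ lowers $F$ by $\max\{0,x_j-a_j\}\le x_j/2$, with equality exactly when $x_j\in\{0,2a_j\}$. So $F$ can be lowered by $T$ if and only if some subset has sum $T$. □

**Example 2.2.** Take the cycle $s,a,t,b$ with all lengths 3, with $w(s)=1$, and with all other weights 0. The edge $sa$ has bound 1 and cost 2. The edge $sb$ has bound 2 and cost 3. The other bounds are 0, and $B=6$.

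Reductions $x_1,x_2$ of these two edges lower $F$ by $x_1+x_2+\max\{x_1,x_2\}$. The unique optimum is $(0,2)$, with improvement 4. The two edges are equally efficient at the start, so Algorithm 2 of [11] first reduces the cheaper one. It ends at $(1,4/3)$, with improvement $11/3$.

We now show that cycles with equal edge lengths can encode a hard problem. In *$k$-SUM* we are given sets $A_1,\dots,A_k$, each of at most $N$ integers in $[-U,U]$, and we ask whether $d_1+\dots+d_k=0$ for some $d_j\in A_j$. This problem is W[1]-hard with parameter $k$ [1, 8]. Our reduction passes through a quadratic problem.

**Definition 2.3.** A *system* is a linearly ordered set of nodes, each of which is a *source* or a *reader*. Every node $\nu$ has a level $j\in\{1,\dots,k\}$, a variable $y_\nu\in A_j$ and a penalty $q_\nu\ge0$. A source $m$ has a size $\beta_m\ne0$. A reader $i$ has a size $\alpha_i\neq0$ and a slope $\gamma_i$. The value of an assignment $y$ is
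$$H(y)=\sum_{i,m}\alpha_i\beta_m\bigl([m<i]-\gamma_i\bigr)y_iy_m-\sum_\nu q_\nu y_\nu^2,$$
where $[m<i]$ is 1 if $m$ precedes $i$ and 0 otherwise.

**Lemma 2.4.** *From a $k$-SUM instance one can construct a system with fewer than $3^k$ nodes and $|\gamma_i|\le1/(64\cdot9^kN^2)$, such that $\max H=0$ if the answer is yes and $\max H<0$ otherwise. The construction takes time polynomial in $3^k$, $N$ and $\log U$.*

*Proof.* Put $K=64\cdot81^kN^2$, $\eta_j=K^{j-k-1}$ and $T=10\cdot9^kU^2K^{2k}$. Call $y$ *consistent* if, for each $j$, all variables of level $j$ have a common value $d_j$. We add the levels one at a time and maintain
$$H(y)=0\ \text{ for consistent } y,\qquad H(y)\le-1\ \text{ otherwise.}\tag{1}$$
The slopes will be distinct multiples of $K^{-k}$. Those of level $j$ will have absolute values in $[\eta_j,9^k\eta_j]$.

Level 1 is a source followed by a reader of slope $\eta_1$. Both have size $T$ and penalty $T^2(1-\eta_1)/2$, so (1) holds.

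*Adding level $j$.* Let $g_1,\dots,g_r$ be the slopes of the old readers, in order. Put $g_0=0$, $g_{r+1}=1$, $\eta=\eta_j$ and $\hat g=\max_{m\le r}|g_m|$. For $1\le m\le r+1$, let $b_m=g_m-g_{m-1}\ne0$ and $s_m=\operatorname{sign}b_m$.

Immediately before the $m$th old reader, or at the very end if $m=r+1$, insert a reader $m^-$, a source $m$ and a reader $m^+$, in this order. Put $a_{m^\pm}=\pm s_m$ and
$$\beta_m=T^jb_m,\qquad \alpha_{m^\pm}=T^ja_{m^\pm},\qquad\gamma_{m^\pm}=\mp s_mm\eta,$$
with the single exception $\gamma_{(r+1)^+}=(r+1)^2\eta$.

Inductively $r+1=2\cdot3^{j-2}$. This gives the stated bounds on the number of nodes and on the slopes, and also $32r(r+1)\hat g\le\eta$. Summing over the new nodes, we have
$$\sum_m b_m=1,\qquad\sum_i a_i\gamma_i=-r(r+1)\eta-(r+1)\eta+(r+1)^2\eta=0.\tag{2}$$

For new nodes $i,m$, put $\mu_{im}=a_ib_m([m<i]-\gamma_i)$. By (2), $\sum_i\mu_{im}=|b_m|$. The sum $R_i=\sum_m\mu_{im}$ equals $1-(r+1)^2\eta$ for the last reader, and it is at least $\eta-\hat g$ for the others. Hence $R_i\ge\eta/2$.

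Give the new nodes the penalties $q_i=T^{2j}R_i/2$ and $q_m=T^{2j}|b_m|/2$. The terms of $H$ that involve only new nodes then sum to $T^{2j}Q$, where
$$Q=-\tfrac12\sum_{i,m}\mu_{im}(y_i-y_m)^2 .$$

We claim that $Q<0$ unless all new variables are equal. Adding a common real number to these variables does not change $Q$, so assume that $\sum b_my_m=0$. Put $P_i=\sum_{m<i}b_my_m$ and $E=\sum|b_m|y_m^2$. For the last reader, $P_i=0$. For the others, the Cauchy–Schwarz inequality gives $P_i^2\le2r\hat gE$. Therefore
$$\sum_i P_i^2/R_i\le 8r(r+1)\hat gE/\eta\le E/4.$$
Since $|y_iP_i|\le R_iy_i^2/4+P_i^2/R_i$, we obtain
$$Q=\sum_i a_iy_iP_i-\tfrac12\sum_iR_iy_i^2-\tfrac12E\le-\tfrac14\Bigl(\sum_iR_iy_i^2+E\Bigr).$$
This proves the claim. As $2K^{2k}Q$ has integer coefficients, $Q\le-1/(2K^{2k})$ on nonconstant integer vectors.

Next consider the terms that join a new node to an old one. They cancel when the new variables are all equal. For the $m$th old reader, this holds because $b_1+\dots+b_m=g_m$. For an old source, it follows from (2), because $m^-$ and $m^+$ lie on the same side of that source.

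For arbitrary $y$, these terms sum to at most $4\cdot9^kU^2T^{2j-1}$. If the new variables are not all equal, then $T^{2j}Q\le-5\cdot9^kU^2T^{2j-1}$. Thus (1) is preserved.

*Encoding the sum.* Suppose all levels are built, and let $\varepsilon>0$. For each pair $l<j$, choose a reader $i$ of level $l$. It was the $m$th old reader, say, when level $j$ was added. With $\tau=-2\varepsilon/\alpha_i$, add $\tau$ to the size of source $m$ of level $j$ and subtract $\tau$ from that of source $m+1$.

The readers between these two sources are $m^+$, $i$, $(m+1)^-$, and pairs of readers from later levels with opposite sizes. On consistent assignments, $H$ therefore changes by
$$\tau d_j\bigl(\alpha_id_l+T^j(s_m-s_{m+1})d_j\bigr).$$
Since $H$ is linear in the source sizes, the total change is $-2\varepsilon\sum_{l<j}d_ld_j+\varepsilon\sum_j\theta_jd_j^2$ for known constants $\theta_j$. For each $j$, add $\varepsilon(\theta_j+1)$ to one penalty of level $j$. Consistent assignments now have value $-\varepsilon(d_1+\dots+d_k)^2$.

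Every modification is $\varepsilon$ times a number whose bit length is polynomial in $k$, $\log N$ and $\log U$. We can therefore choose $\varepsilon$ of such bit length so that the sizes stay nonzero, the penalties stay positive, and $H$ changes by less than 1 everywhere. Inconsistent assignments then still have negative value. □

We next remove the squares. Let $d^0<\dots<d^h$ be the possible values of $y_\nu$. Introduce $\chi_1,\dots,\chi_h\in\{0,1\}$, and replace $y_\nu$ and $y_\nu^2$ by
$$d^0+\sum_l(d^l-d^{l-1})\chi_l\quad\text{and}\quad (d^0)^2+\sum_l\bigl((d^l)^2-(d^{l-1})^2\bigr)\chi_l .$$
If the variables of all other nodes are fixed, the coefficient of $\chi_l$ is $(d^l-d^{l-1})\bigl(f-q_\nu(d^l+d^{l-1})\bigr)$, with $f$ independent of $l$. The second factor is nonincreasing in $l$. So some best choice has the form $(1,\dots,1,0,\dots,0)$, and the maximum is unchanged.

Replace each node by consecutive copies, one for each $\chi_l$. After scaling and translating, a reader variable becomes $X_i\in\{0,\bar X_i\}$ and a source variable becomes $Y_m\in\{-\omega_m,\omega_m\}$. The bilinear terms become $([m<i]-\gamma_i)X_iY_m$. Maximizing over $Y$ leaves, up to a known constant,
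$$J(X)=\sum_ir_iX_i+\sum_m\omega_m\Bigl|\rho_m+\sum_i([m<i]-\gamma_i)X_i\Bigr|.\tag{3}$$
As $J$ is convex, we may allow $0\le X_i\le\bar X_i$. There are $t\le3^kN$ nodes, and we may assume $t\ge1$. The slopes satisfy $|\gamma_i|\le1/(24t^2)$.

**Lemma 2.5.** *If $\omega_m\ge0$ and $|\gamma_i|\le1/(24t^2)$, then maximizing (3) over $0\le X\le\bar X$ reduces in polynomial time to our problem on a cycle with $O(t)$ edges of equal length.*

*Proof.* Take a cycle $v_1,\dots,v_{2M}$ with edges $e_j=v_jv_{j+1}$. The common edge length is chosen larger than the sum of all bounds. For each *position* $j\in\{1,\dots,M\}$, the vertices $v_j$ and $v_{j+M}$ have the same weight $w_j$. Let $\Omega=\sum_{j\le M} w_j$, and let $L$ be the modified length of the cycle.

Any two non-opposite vertices are joined most cheaply by the arc with fewer edges. So for $j\ne l$, the four distances between $\{v_j,v_{j+M}\}$ and $\{v_l,v_{l+M}\}$ sum to $L$. With $\delta_l=x(e_l)-x(e_{l+M})$, we get
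$$F=M\Omega L-\sum_{j=1}^Mw_j|z_j|,\qquad z_j=\sum_{l\ge j}\delta_l-\sum_{l<j}\delta_l,\tag{4}$$
because $\tilde d(v_j,v_{j+M})=(L-|z_j|)/2$.

There are *edge positions* and *vertex positions*. At an edge position, $w_j=0$ and only $e_j$ can be reduced. The positions are arranged as follows.

- Position 1 is an edge position, with cost 1 and bound $B$.
- The nodes follow in order. A source gives one vertex position. A reader $i$ gives an edge position, with cost $c_i=1-2\gamma_i$ and bound $\bar X_i/2$, placed between two vertex positions of its own.
- Two further vertex positions come last.

Thus $4\le M\le6t$.

Let $o_1,\dots,o_h$ be offsets for the vertex positions, to be chosen below, and put $o_{h+1}=-o_1$. At the $l$th vertex position $j$, the edges $e_j,e_{j+M}$ have cost $1/2$. Choose their bounds so that full reduction gives $\delta_j=(o_l-o_{l+1})/2$. Fully reducing all these cheap edges contributes exactly $o_l$ to $z_j$. Let $B$ be the cost of doing so plus $B_0=1+\sum c_i\bar X_i/2$.

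By (4), one unit of reduction on any edge lowers $F$ by between $(M-1)\Omega$ and $(M+1)\Omega$. An optimal solution therefore spends the whole budget, and so $x(e_1)\ge1$. It also reduces every cheap edge fully, since otherwise moving budget from $e_1$ to that edge would help.

Let $X_i/2$ be the reduction of the edge of reader $i$. Then $x(e_1)=B_0-\sum c_iX_i/2$, and every $X$ in the box is feasible. At the $l$th vertex position $j$, we have
$$z_j=o_l-B_0+\sum_i([j<i]-\gamma_i)X_i,$$
and
$$-F=\text{const}+M\Omega\sum_i\gamma_iX_i+\sum_jw_j|z_j|.$$

Put $\Omega=1+2\sum\omega_m+4\sum|r_i|$, $r_i'=r_i-M\Omega\gamma_i$ and $Z=2\sum\bar X_i$. Choose the weights and offsets as follows.

- Source $m$ gets weight $\omega_m$ and offset $B_0+\rho_m$.
- The two vertex positions of reader $i$ get weight $|r_i'|$. Their offsets are $B_0+Z\operatorname{sign}r_i'$ and $B_0-Z\operatorname{sign}r_i'$, in this order. Together they contribute $r_i'X_i$ plus a constant.
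- The weights assigned so far sum to at most $\Omega/2+2tM\Omega\max|\gamma_i|\le\Omega$. Divide the remainder equally between the last two positions, with offsets $B_0\pm Z$. They contribute a constant.

Then $-F=J(X)$ up to a known constant. □

**Theorem 2.6.** *$k$-SUM reduces, in time polynomial in $3^k$, $N$ and $\log U$, to the reverse total weighted distance problem on a cycle with $O(3^kN)$ edges of equal length. If the problem on cycles with equal edge lengths is polynomially solvable, then* FPT = W[1]*, and both Subset Sum with $m$ numbers and 3-SAT with $m$ clauses are solvable in $2^{O(\sqrt m)}$ time.*

*Proof.* The reduction follows from Lemmas 2.4 and 2.5. A polynomial algorithm would therefore put $k$-SUM in FPT.

For Subset Sum, divide the numbers into $k=\lceil\sqrt m\rceil$ groups of size at most $k$. Let $A_j$ be the set of subset sums of group $j$, and subtract the target from the elements of $A_1$. Then $3^kN\le6^k$. Finally, the standard reduction [7, Section 34.5.5] turns a 3-SAT formula with $m$ clauses into a Subset Sum instance with $O(m)$ numbers of $O(m)$ bits. □

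## 3. The Problem on Cycles

For use in Section 4, we minimize $\sum_{\{u,v\}}D_{uv}\tilde d(u,v)$ with arbitrary demands $D_{uv}\ge0$. After scaling, all data are integers. Put $D=1+\sum D_{uv}$. Orient the cycle, and write $x_u,\bar x_u,c_u$ for the values on the edge leaving $u$.

A *routing* chooses one of the two arcs for each pair of vertices. For a fixed routing, the problem is a continuous knapsack problem, and its value is at least the true optimum. It suffices to find a short list that contains a routing for which equality holds.

**Routings as words.** A *division* lists the vertices in cyclic order as $a_1,\dots,a_r,b_1,\dots,b_{n-r}$. The $a$'s form the side $V^+$ and the $b$'s form the side $V^-$; one side may be empty. Put $s_u=\pm1$ for $u\in V^\pm$. A *shuffle* $\pi$ is a word that interleaves the two sides and preserves the order within each. Let $\sigma_{ab}=1$ if $a\in V^+$ precedes $b\in V^-$ in $\pi$, and $\sigma_{ab}=0$ otherwise.

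A shuffle defines a routing. A pair within one side uses the arc inside that side. A pair $a,b$ uses the forward arc from $a$ to $b$ if $\sigma_{ab}=0$, and the other arc if $\sigma_{ab}=1$.

For every $x$, some division and shuffle give shortest paths for all pairs. To see this, view the modified cycle as a circle of length $L$; the case $L=0$ is trivial. Cut the circle along a diameter that avoids the vertices. Let $t(u)$ be the distance of $u$ from the start of its half, and merge the two sides by nondecreasing $t$. The forward arc from $a$ to $b$ has length $L/2+t(b)-t(a)$, so each chosen arc has length at most $L/2$.

Fix one of the $O(n^2)$ divisions. The negative of the total routed distance has the form
$$\Phi(x,\pi)=\text{affine}(x,\sigma)+\sum_{u}\sum_{a,b}\kappa(u,ab)\,s_ux_u\,D_{ab}\sigma_{ab}.\tag{5}$$
Here $\kappa(u,ab)=1$ if $u$ strictly precedes the member of $\{a,b\}$ on its own side, and $\kappa(u,ab)=-1$ otherwise. In particular, $\kappa=1$ if $u$ precedes both $a$ and $b$ in some shuffle, and $\kappa=-1$ if it follows both.

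We remove ties by the usual lexicographic perturbation. Let $Z$ bound all costs and bounds. At two pairs consisting of a vertex of the polytope and a shuffle, any coordinate of $(x,\sigma)$, and also $\Phi$, differs either by 0 or by at least $Z^{-2}$. The coordinates differ by at most $Z$. For each $j$, add $(3Z^3)^{-j}$ times the $j$th coordinate to $\Phi$.

From now on, $\Phi$ is the perturbed function. For every integer budget, it has a unique maximizer, and this also maximizes the unperturbed function.

**Blocks and patterns.** A *block* $I$ is given by indices $i\le i'$ and $j\le j'$. Its letters are $a_{i+1},\dots,a_{i'}$ and $b_{j+1},\dots,b_{j'}$. Consider the shuffles that consist of a shuffle of the earlier letters, then one of $I$, then one of the later letters.

Fix $x$ and the word outside $I$ in one reference way, and let $\Phi_I$ be the resulting function of the variables inside $I$. Another outside choice changes only the $x_u$ with $u\notin I$, and the $\sigma_{ab}$ with $a,b$ both before or both after $I$. By (5), it gives, up to a constant,
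$$\Psi_{p,z}(x,\pi)=\Phi_I(x,\pi)+p\sum_{u\in I}s_ux_u+z\sum_{a,b\in I}D_{ab}\sigma_{ab}$$
for some real $p,z$. We write $\partial_u\Psi_{p,z}(\pi)$ for the coefficient of $x_u$.

A *pattern* on $I$ is a pair $P=(x,\pi)$, where $\pi$ is a shuffle of $I$ and $x_u\in\{0,\bar x_u\}$ for $u\in I$. Its cost is $c(P)=c\cdot x$. We compute a list $\mathcal L(I)$ of patterns, each with a nonempty open interval $\Lambda(P)$. If $|I|\le1$, we list all patterns and put $\Lambda(P)=\mathbb R$.

If $|I|\ge2$, there are at most $n$ ways to split $I$ into consecutive blocks $I_1,I_2$ with $|I_1|=\lfloor|I|/2\rfloor$. A *candidate* is a concatenation $P_1P_2$ with $P_i\in\mathcal L(I_i)$ and $\Lambda(P_1)\cap\Lambda(P_2)\ne\emptyset$. Let $\mathcal T$ be the set of shuffles that agree with one candidate on an interval of positions and with another candidate elsewhere.

For a candidate $P=P_1P_2=(x,\pi)$, let $\Lambda(P)$ consist of those $\lambda\in\Lambda(P_1)\cap\Lambda(P_2)$ for which some $p,z$ satisfy the following two conditions.

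- **(C1)** For each $u\in I$ with $\bar x_u>0$, the number $\partial_u\Psi_{p,z}(\pi)-\lambda c_u$ is positive if $x_u=\bar x_u$ and negative if $x_u=0$.
- **(C2)** $\Psi_{p,z}(\hat x,\hat\pi)<\Psi_{p,z}(x,\pi)$ whenever $\hat\pi\in\mathcal T\setminus\{\pi\}$, $0\le\hat x\le\bar x$ and $c\cdot\hat x=c\cdot x$.

For fixed $\hat\pi$, a best $\hat x$ is determined by the order of the ratios $\partial_u\Psi_{p,z}(\hat\pi)/c_u$. These ratios are affine in $p$ and independent of $z$, so $O(n^2)$ choices of $\hat x$ suffice. The conditions therefore amount to $O(n^2|\mathcal T|)$ strict linear inequalities in $(p,z,\lambda)$. Hence $\Lambda(P)$ is an open interval, which we compute by eliminating $p$ and $z$.

**Algorithm 1.** Solves the problem on a cycle.

1. For each division, process the blocks in order of size. For $|I|\ge2$, let $\mathcal L(I)$ consist of the candidates with $\Lambda(P)\ne\emptyset$.
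2. Let $\mathcal R$ consist of the routings, over all divisions, given by complete shuffles $\pi_1f\pi_2$, where $f$ is one letter and $\pi_1,\pi_2$ are shuffles of listed patterns.
3. Solve the continuous knapsack problem for each routing in $\mathcal R$, and return the best solution.

The list $\mathcal R$ does not depend on the budget.

**Lemma 3.1.** *For every integer budget, $\mathcal R$ contains an optimal routing.*

*Proof.* Take a division that admits an optimal routing, and let $(x^*,\pi^*)$ be the unique maximizer of $\Phi$. Choose $f$ so that $x_u^*\in\{0,\bar x_u\}$ for all $u\neq f$.

Among the edges with $\bar x_u>0$, every fully reduced edge has a strictly larger ratio $\partial_u\Phi(\pi^*)/c_u$ than every unreduced edge. Otherwise, moving budget between the two would contradict uniqueness. Let $\lambda^*$ strictly separate these two sets of ratios.

Consider a contiguous subword of $\pi^*$ that avoids $f$. With the values $p,z$ induced by the rest of the maximizer, its pattern satisfies (C1) at $\lambda^*$. It satisfies (C2) by uniqueness. By induction on its length, the pattern is listed and its interval contains $\lambda^*$. Apply this to the subwords before and after $f$. □

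**The difference of two patterns.** It remains to bound the lists. Let $P=(x,\pi)$ and $Q=(x',\pi')$ be distinct candidates on $I$. Choose parameters $(p,z)$ for $P$ and $(p',z')$ for $Q$.

Cut both words after every position at which their prefixes contain the same letters. Call a resulting segment with at least two letters a *lens*. We have $\sigma_{ab}=\sigma'_{ab}$ unless $a,b$ lie in one lens. Throughout a lens, one of the two words is ahead in its number of letters from $V^+$. So all nonzero differences $\sigma_{ab}-\sigma'_{ab}$ in a lens have the same sign.

We define *items*, each with a vector in the plane.

- Each letter $u$ with $x_u\ne x_u'$ is an edge item. Its vector is $(\xi_u,0)$, where $\xi_u=s_u(x_u-x'_u)$.
- Each lens $K$ is an item. Its vector is $(0,\zeta_K)$, where $\zeta_K=\sum_{a,b\in K}D_{ab}(\sigma_{ab}-\sigma'_{ab})$.

Order the items segment by segment. Within a lens $K$, put first the edge items with $\xi_u\zeta_K>0$, then $K$, then the other edge items. Let $v_1,\dots,v_m$ be the vectors in this order. Put $S(j)=v_1+\dots+v_j$, interpolate $S$ linearly on $[0,m]$, and define
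$$g(t)=(z-z',\,p'-p)-S(m)+2S(t).$$

For $0\le s<t\le m$, let $\theta_j$ be the length of $[s,t]\cap[j-1,j]$. For each item $j$, move its coordinates in $P$ the fraction $\theta_j$ of the way towards $Q$, and call the result $P^\theta$. Define $Q^\theta$ symmetrically. Extending $\Psi$ to fractional $\sigma$ by (5), the total loss from this exchange is
$$\Gamma(s,t)=\bigl[\Psi_{p,z}(P)-\Psi_{p,z}(P^\theta)\bigr]+\bigl[\Psi_{p',z'}(Q)-\Psi_{p',z'}(Q^\theta)\bigr].$$

**Lemma 3.2.** *We have $\Gamma(s,t)\le\frac12\det(g(s),g(t))$.*

*Suppose further that $P,Q$ satisfy (C1) with the same $\lambda$, and that each satisfies (C2) when its own reduction vector is left unchanged. Then $g$ avoids the origin, and its continuous argument $\varphi(t)$ is strictly increasing. Moreover, $g_2\xi_u<0$ along each edge item $u$, and $g_1\zeta_K>0$ along each lens item $K$.*

*Proof.* The affine terms of $\Phi_I$ cancel in $\Gamma$. Expanding the remaining terms gives
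$$\Gamma=(p-p')\sum_u\theta_u\xi_u+(z-z')\sum_K\theta_K\zeta_K+\sum_{u,K}\mu_{uK}\bigl(\theta_u(1-\theta_K)+\theta_K(1-\theta_u)\bigr),$$
where $\mu_{uK}=\xi_u\sum_{a,b\in K}\kappa(u,ab)D_{ab}(\sigma_{ab}-\sigma'_{ab})$.

If $u$ lies in an earlier segment than $K$, then $\mu_{uK}=\xi_u\zeta_K$. If it lies in a later one, then $\mu_{uK}=-\xi_u\zeta_K$. If it lies in $K$, then $\mu_{uK}\le|\xi_u\zeta_K|$. By the chosen order, in every case $\mu_{uK}\le\det(v_j,v_{j'})$, where $j<j'$ are the places of the two items.

Vectors of the same kind have determinant zero. With $\Delta=S(t)-S(s)$, we therefore get
$$\Gamma\le\det\bigl((z-z',p'-p),\Delta\bigr)+\det(S(s),\Delta)+\det(\Delta,S(m)-S(t))=\tfrac12\det(g(s),g(t)).$$

Now make the further assumptions. If item $j$ is an edge item $u$, then (C1) gives
$$\Gamma(j-1,j)=(x_u-x'_u)\bigl(\partial_u\Psi_{p,z}(\pi)-\partial_u\Psi_{p',z'}(\pi')\bigr)>0.$$
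If it is a lens, both brackets in $\Gamma(j-1,j)$ are positive by (C2). So $\det(g(j-1),g(j))>0$ for every $j$, which gives the remaining assertions. □

Define the *colour* of a pattern as the quadruple
$$\Bigl(\sum_{i,b}\sigma_{a_ib},\ \ \sum_{i,b}i\,\sigma_{a_ib},\ \ \sum_{i,b}i^2\sigma_{a_ib},\ \ \sum_{u:\,x_u>0}s_u\Bigr),$$
where the sums run over its block. There are $O(n^{10})$ colours.

**Lemma 3.3.** *Let $P=P_1P_2$ and $Q=Q_1Q_2$ in $\mathcal L(I)$ use the same split, and let $\Lambda(P)\cap\Lambda(Q)\ne\emptyset$. Suppose that $P_i$ and $Q_i$ are distinct and have the same colour, for $i=1,2$. Then $c(P_1)-c(Q_1)$ and $c(P_2)-c(Q_2)$ are nonzero and have the same sign.*

*Proof.* Choose parameters for $P$ and $Q$ that satisfy (C1) and (C2) at a common $\lambda$. The items of $I_1$ precede those of $I_2$. We first show that $\varphi$ increases by more than $2\pi$ over each half.

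Suppose the two shuffles agree on one half. Then this half has only edge items, so $g_2$ is constant on it, and all its $\xi_u$ have the same sign by Lemma 3.2. The last entries of the two colours would then differ.

Hence the shuffles differ on each half. On a given half, the sequence $f(i)=\sum_b(\sigma_{a_ib}-\sigma'_{a_ib})$ is therefore nonzero. It is orthogonal to $1$, $i$ and $i^2$, so it changes sign at least three times; otherwise a polynomial of degree at most two would match its signs. Thus the half contains four lenses whose values $\zeta_K$ alternate in sign. By Lemma 3.2, $g_1$ alternates in sign at these lenses, and so $\varphi$ increases by more than $2\pi$.

Let $C(t)=\sum_u\theta_uc_u(x_u-x'_u)$, with $\theta$ taken for the interval $[0,t]$. This function is continuous. Suppose $C(s)=C(t)$. Then the exchange on $[s,t]$ preserves both costs.

At most two lenses are exchanged fractionally, and rounding their fractions exchanges a set of consecutive lenses. So $P^\theta$ is a convex combination of pairs $(\hat x,\hat\pi)$ with one common vector $\hat x$ of cost $c(P)$ and with $\hat\pi\in\mathcal T$. None of these pairs is better than $P$. This follows from (C2) if $\hat\pi\ne\pi$, and from (C1) if $\hat\pi=\pi$. The same holds for $Q$. Since $\Psi$ is affine in $\sigma$, we get $\Gamma(s,t)\ge0$, and hence $\det(g(s),g(t))\ge0$.

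It follows that $C(t)-C(s)$ never vanishes on the set
$$\{(s,t):\ \pi<\varphi(t)-\varphi(s)<2\pi\}.$$
This set is convex in the coordinates $(\varphi(s),\varphi(t))$, so $C(t)-C(s)$ has one sign on it.

An interval over which $\varphi$ increases by $R>2\pi$ can be divided into $\lfloor R/2\pi\rfloor+1$ parts of equal angle, and this angle lies strictly between $\pi$ and $2\pi$. Therefore the increments of $C$ over both halves have that sign. These increments are the two cost differences. □

**Lemma 3.4.** *Every list has size $n^{O(\log^2n)}$.*

*Proof.* Consider the blocks with at most $2^h$ letters. Let $N_h$ be the largest size of a list. Let $M_h$ be the largest number of patterns in one list whose intervals share a point. Both are at most 2 for $h=0$.

Fix $\lambda$, a split, and a colour for each half. In each half, rank by cost the listed patterns whose intervals contain $\lambda$, breaking ties arbitrarily. Consider the patterns $P_1P_2\in\mathcal L(I)$ that have this split and these colours and whose intervals contain $\lambda$.

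No two of them have the same sum of ranks, since their halves would then be ordered oppositely, contrary to Lemma 3.3. So there are at most $2M_{h-1}$ of them. This gives $M_h\le O(n^{21})M_{h-1}$, and hence $M_h\le 2n^{O(h)}$.

Next, a candidate corresponds to two intersecting open intervals. Charge it to the interval with the larger left endpoint. The other interval contains all points just to the right of that endpoint, or all sufficiently negative points if the endpoint is $-\infty$. So for a fixed split, each interval is charged at most $M_{h-1}$ times. Thus $N_h\le2nM_{h-1}N_{h-1}$, which gives $N_h\le2n^{O(h^2)}$. Take $h=\lceil\log_2n\rceil$. □

**Lemma 3.5.** *Every list has size $O(n^4D^4)$.*

*Proof.* Let $|I|\ge2$. By (5), $\partial_u\Psi_{p,z}(\pi)=r_u+s_u(p+j)$, where $r_u$ is independent of the pattern and $j$ is an integer with $|j|\le D$. The $O(nD)$ lines $r_u+s_u(p+j)=\lambda c_u$ divide the $(p,\lambda)$-plane into $O(n^2D^2)$ open cells. Since (C1) and (C2) define an open set, each listed pattern has valid parameters in one of these cells.

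Call $\sum D_{ab}\sigma_{ab}$ the *mass* of a pattern. Group the listed patterns by cell and by mass, which gives $O(n^2D^3)$ groups. Within a group, use one common point $(p,\lambda)$ of the cell. This preserves (C1). It also preserves (C2) for an unchanged reduction vector, because that case does not involve $p$. So Lemma 3.2 applies to any two members of the group.

Regard the members as words in the symbols $(u,x_u)$, and form the tree of their prefixes. Suppose two members have prefixes $Y,Y'$ with the same letters and the same mass. At the corresponding point of the curve, $g_2=0$. By Lemma 3.2, no edge item is adjacent to this point.

Taking $Y=Y'$, we see that a prefix cannot be continued by the same letter with two different values of $x_u$. Hence a branching prefix has exactly two continuations, one by a letter $a\in V^+$ and one by a letter $b\in V^-$.

Suppose that distinct branching prefixes $Y,Y'$ have the same letters and the same mass. Compare a member $Ya\cdots$ with a member $Y'b\cdots$. The items just before and just after the end of the prefixes are both lenses, and their values $\zeta$ have the sign of $g_1$ at that point. The later value is positive. So the last lens of $Y,Y'$ has $\zeta>0$. Comparing $Yb\cdots$ with $Y'a\cdots$ gives $\zeta<0$ for the same lens, a contradiction.

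The tree therefore has $O(n^2D)$ branching nodes, and so it has $O(n^2D)$ leaves. □

Algorithm 1 takes time polynomial in the input length and the largest list size. The numbers stay of polynomial length, because each interval endpoint is either inherited or obtained from a linear system in three variables with coefficients of polynomial length. For $D_{uv}=w(u)+w(v)$, we have $D\le nW+1$. Lemmas 3.1, 3.4 and 3.5 now give our main result.

**Theorem 3.6.** *The reverse total weighted distance problem on an arbitrary cycle can be solved exactly in $n^{O(\log^2n)}$ time. If the vertex weights are integers with sum $W\ge1$, the same algorithm takes $(nW)^{O(1)}$ time. Both bounds hold up to a factor polynomial in the input length.*

In particular, the problem on cycles is not NP-hard unless every problem in NP is solvable in quasi-polynomial time. With unit weights, it is polynomially solvable for all lengths, bounds and costs.

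## 4. The Problem on Cactus Graphs

Call each bridge and each cycle of a cactus a *piece*. For a vertex $u$ of a piece $C$, let $n_u$ and $W_u$ be the size and the weight of the component containing $u$ after the edges of $C$ are deleted. Then
$$F=\sum_C\ \sum_{\{u,v\}\subseteq V(C)}(n_uW_v+n_vW_u)\,\tilde d_C(u,v).$$
For a bridge, the coefficient is the edge efficiency of [11]. The demands of each piece sum to at most $nW$.

Scale the data to integers. At an optimal vertex of the feasible polytope, every amount $c(e)x(e)$ is an integer. Each cycle thus receives an integer budget and uses it optimally. By Lemma 3.1, we lose nothing by restricting each cycle to its list $\mathcal R$.

**Theorem 4.1.** *On a cactus with $q\ge1$ cycles, the problem can be solved exactly in $n^{O(q\log^2n)}$ time, up to a factor polynomial in the input length. On an arbitrary cactus, a feasible solution of value at most $1+\varepsilon$ times the optimum can be found in time polynomial in the input length and $1/\varepsilon$.*

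*Proof.* For the first statement, try every combination of listed routings, and solve one continuous knapsack problem for each.

For the second, let $v_0$ be a vertex of maximum weight, which we may assume is positive. Put $\delta=\varepsilon w(v_0)/(n(n+1))$ and $w'(v)=\lceil w(v)/\delta\rceil$. For any $x$, the sums $f(v)=\sum_u\tilde d(u,v)$ satisfy
$$f(v)\le f(v_0)+n\tilde d(v_0,v)\le(n+1)f(v_0).$$
So the objective $F'$ for the weights $w'$ satisfies $F\le\delta F'\le(1+\varepsilon)F$. These weights sum to $O(n^3/\varepsilon)$ for $\varepsilon\le1$. By Lemma 3.5, all their routing lists can be computed in polynomial time.

The optimum $F'_*$ is either 0 or lies between $1/\max c(e)$ and $F'(0)$. By trying 0 and polynomially many powers of two, we may assume that we know $\Theta$ with $\Theta\le F'_*\le2\Theta$.

For each piece and each multiple of $\varepsilon\Theta/n$ up to $(2+\varepsilon)\Theta$, compute the least cost of bringing the contribution of the piece down to at most that target. This takes one linear program for each listed routing. The standard knapsack dynamic program over the sum of the targets then finds the smallest sum affordable with budget $B$.

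There are at most $n$ pieces, so this sum is at most $F'_*+\varepsilon\Theta$. The resulting solution is within a factor $(1+\varepsilon)^2$ of the optimum of $F$. Rescaling $\varepsilon$ completes the proof. □

## 5. Conclusion

The reverse total weighted distance problem on cycles is solvable in quasi-polynomial time, and in polynomial time for polynomially bounded integer weights. For arbitrary weights, no polynomial algorithm exists even for equal edge lengths, unless FPT = W[1] and 3-SAT is solvable in $2^{O(\sqrt m)}$ time. On cactus graphs, the problem is NP-hard but can be approximated to any accuracy in fully polynomial time. We have not optimized the polynomial factors, and we leave open whether the exponent $O(\log^2n)$ can be lowered to $O(\log n)$.
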